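# Cardinality-free stability of dendrograms via pruned tree-edit distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dendrograms give a common representation to point clouds of different sizes. The pruned edit distance of Cavinato et al. compares two dendrograms after removing their short leaves, at a threshold drawn from a measure $\mu$. It was designed to limit the influence of the number of points, and in this work we determine when it does. For every finite $\mu$, we find its Gromov–Hausdorff modulus of continuity over the single linkage dendrograms of all finite clouds of diameter at most one in $\mathbb R^p$, up to factors depending only on $p$. For $\mu=\mathrm{Beta}(a,b)$ with $b\ge1$, the distance is bounded exactly when $a\ge p-1$, uniformly continuous exactly when $a>p-1$, and Lipschitz exactly when $a\ge p$. The proof rests on an estimate for arbitrary merge trees, whose error term is optimal within a factor two. Gaussian samples exhibit a further threshold at $a=2p-3$.

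## 1 Introduction

Many statistical units are finite sets of unequal size, such as the lesions of a patient. Representing each set by its dendrogram makes the units comparable, provided that the distance between dendrograms responds to the shape of the sets more than to how finely they were sampled.

The edit distance $d_E$ of Pegoraro [2] adds up local modifications of a tree, and its stability bounds grow with the number of modifications. Pegoraro and Secchi [3] bounded it, for merge trees of functions, by the uniform distance times a multiple of the number of edges. Wetzels and Garth [4] studied related edit distances under perturbations of single vertices. For single linkage dendrograms of clouds with $n$ and $m$ points, Cavinato et al. [1] obtained
$$d_E(T_C,T_{C'})\le 4(n+m)\,d_{GH}(C,C').$$

To reduce the role of cardinality, the same paper introduced a pruning operator $P_\varepsilon$ and the distance
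$$d_P^\mu(T,T')=\int d_E(P_\varepsilon T,P_\varepsilon T')\,d\mu(\varepsilon).$$
It is shown there that $d_P^\mu$ is a metric when $\mu$ charges every neighbourhood of zero. Its reduced sensitivity to cardinality is supported by a simulation. To our knowledge, no stability bound is available for it. The operator $P_\varepsilon$ is discontinuous, and such a measure $\mu$ keeps arbitrarily short leaves in play.

For persistence diagrams, damping short bars by a large enough power is a known route to size-independent bounds [7–9]. These results give no upper bound for an edit distance, which also separates trees with the same diagram.

In this work, we ask **for which measures $\mu$ pruning removes the number of points from the stability bound**. We give necessary and sufficient conditions, together with the optimal modulus of continuity.

## 2 Results

Throughout, $\mu$ is a finite Borel measure on $[0,\infty)$ with total mass $|\mu|$, and
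$$\phi(t)=t\,\mu([0,t)).$$
We write $T_C$ for the single linkage dendrogram of $C$, and $\asymp$ for equality up to positive constant factors. The remaining definitions are in the Methods, and the proofs are in the Appendix.

### 2.1 Case study: Euclidean point clouds

For $0<\delta\le1$, let $\omega_\mu(\delta)$ be the supremum of $d_P^\mu(T_C,T_{C'})$ over all finite $C,C'\subset\mathbb R^p$ of diameter at most $1$ with $d_{GH}(C,C')\le\delta$. The cardinalities are unrestricted. Thresholds $\varepsilon\ge1$ reduce all these trees to one leaf, so in this subsection $\mu$ is a measure on $[0,1)$. Set
$$\Omega(\delta)=\sup_{0<t\le1}\frac{\phi(t)-\phi((t-\delta)_+)}{t^p}\in[0,\infty].$$

**Proposition 1.** *For every $p\ge1$, every $\mu$ and every $0<\delta\le1$,*
$$2^{-p-1}\,\Omega(\delta)\le\omega_\mu(\delta)\le2^{p+4}\,\Omega(\delta).$$
*The lower bound also holds with the Hausdorff distance in place of $d_{GH}$.*

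**Corollary 1.**

1. *$\omega_\mu$ is finite if and only if $\mu([0,t))=O(t^{p-1})$ as $t\to0$.*
2. *$\omega_\mu(\delta)\to0$ as $\delta\to0$ if and only if $\mu$ has no atoms and $\mu([0,t))=o(t^{p-1})$.*
3. *$\omega_\mu(\delta)=O(\delta)$ if and only if $\mu$ has a density bounded by a constant times $t^{p-1}$.*

Averaging over thresholds is therefore necessary for continuity. Moreover, there is a largest Lipschitz pruned edit distance up to constants, namely the one with $\mu=\mathrm{Beta}(p,1)$.

**Corollary 2.** *Let $\mu=\mathrm{Beta}(a,b)$ with $a>0$ and $b\ge1$. For $n\ge4$, let $L_n$ be the best constant in $d_P^\mu(T_C,T_{C'})\le L_n\,d_{GH}(C,C')$ over clouds in $\mathbb R^p$ of diameter at most $1$ with at most $n$ points. Up to constants depending on $a,b,p$, the following holds.*

| Range | $\omega_\mu(\delta)$ | $L_n$ |
|---|---|---|
| $a<p-1$ | $\infty$ | $n^{1-a/p}$ |
| $a=p-1$ | $1$ | $n^{1/p}$ |
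| $p-1<a<p$ | $\delta^{a-p+1}$ | $n^{1-a/p}$ |
| $a\ge p$ | $\delta$ | $1$ |

### 2.2 Gaussian clouds

The simulation in [1] uses Gaussian clouds, whose diameter is unbounded. Their outermost points produce a different threshold.

**Proposition 2.** *Let $p\ge2$, and let $\mu([0,t))\asymp t^a$ as $t\to0$, with $a>0$. Let $T_n$ be the single linkage dendrogram of $n$ independent Gaussian points in $\mathbb R^p$, with covariance a fixed positive multiple of the identity. As $n\to\infty$,*
$$\mathbb E\,d_P^\mu(T_n,T_1)\asymp\begin{cases}n^{1-(a+1)/p},&a<p-1,\\ (\log n)^{p/2},&a=p-1,\\ (\log n)^{(2p-3-a)/2},&a>p-1.\end{cases}$$

Here $T_1$ is the dendrogram with one leaf. By the triangle inequality, $\sup_{n,m}\mathbb E\,d_P^\mu(T_n,T_m)$ is finite exactly when $a>p-1$ and $a\ge2p-3$. If $a>2p-3$, the expected distance tends to zero as $n,m\to\infty$.

### 2.3 Characterization for general merge trees

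Let $\ell_1(T)\ge\ell_2(T)\ge\cdots$ be the lengths of the finite branches of a merge tree $T$, that is, of its finite persistence bars. Let $m(T)$ be its least height. Define
$$\Phi(T)=\sum_i\phi(\ell_i),\qquad \Psi(T)=\Phi(T)-|\mu|\,m(T),\qquad \Delta_T(s)=\sum_i\big[\phi(\ell_i)-\phi((\ell_i-s)_+)\big].$$

**Proposition 3.** *If $T$ and $T'$ are $\delta$-interleaved, then*
$$|\Psi(T')-\Psi(T)|\le d_P^\mu(T,T')\le\Psi(T')-\Psi(T)+4\Delta_T(2\delta)+2|\mu|\delta. \tag{1}$$
*Consequently,*
$$d_P^\mu(T,T')\le2\Delta_T(2\delta)+2\Delta_{T'}(2\delta)+2|\mu|\delta. \tag{2}$$
*For every $T$, $\delta$ and $\mu$, some tree $T'$ that is $\delta$-interleaved with $T$ satisfies*
$$d_P^\mu(T,T')\ge\Psi(T')-\Psi(T)+2\Delta_T(2\delta)+2|\mu|\delta.$$

The error term in (1) depends only on $T$. Near a fixed tree, the whole effect of additional leaves is thus carried by the single number $\Psi(T')$.

**Corollary 3.** *Let $d_I$ be the interleaving distance.*

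1. *$d_P^\mu(T,T')\ge\phi(d_I(T,T')/2)$.*
2. *Suppose $\mu([0,t))>0$ for all $t>0$. Then $d_P^\mu(T_n,T)\to0$ if and only if $d_I(T_n,T)\to0$ and $\Phi(T_n)\to\Phi(T)$.*
3. *The best constant in $d_P^\mu\le L\,d_E$ over all merge trees is the Lipschitz constant of $\phi$.*

#### 2.3.1 Comparison with State-of-the-Art results

The unpruned distance corresponds to a unit mass at zero. Then $\Delta_T(2\delta)=\sum_i\min(\ell_i,2\delta)$, and (2) recovers the linear dependence on size found in [1–3]. Corollary 2 shows that pruning lowers the exponent of $n$ to exactly $(1-a/p)_+$.

Estimate (2) also lifts bounds on barcodes to bounds on trees. Cohen-Steiner et al. [7] proved that $\sum_i\ell_i^a$ is uniformly bounded over tame $1$-Lipschitz functions on a compact connected Riemannian $p$-manifold when $a>p$. The merge trees of $f$ and $g$ are $\|f-g\|_\infty$-interleaved [6]. For these functions and $\mu=\mathrm{Beta}(a,b)$ with $a>p$ and $b\ge1$, it follows that
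$$d_P^\mu(T_f,T_g)\le C\|f-g\|_\infty,$$
whatever the number of critical points.

Since $\Phi(T_C)$ is a weighted minimum spanning tree length, the first regime of Proposition 2 is the familiar growth rate of such sums [14]. The longest edge for Gaussian samples was studied by Penrose [15]. We have not found the threshold $2p-3$ in the literature.

## 3 Discussion

The behaviour of $\mu$ near zero has to be matched to the dimension. The simulation in [1] takes $p=2$ and $\mathrm{Beta}(2,8)$, which lies exactly on the Lipschitz threshold. The clinical study takes $p=12$ and $\mathrm{Beta}(2.5,15)$, for which $L_n\asymp n^{19/24}$. The measure $\mathrm{Beta}(12,72)$ has the same mean and gives bounded $L_n$. These are worst-case statements for a fixed unit of length, and they do not bear on the clinical findings, which concern small clouds.

Uniform continuity also helps computation. Replacing both clouds by $\delta$-nets, whose size depends only on $\delta$ and $p$, changes the distance by at most $2\omega_\mu(\delta)$.

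Our upper bounds for clouds concern single linkage, as does the continuity result of [1], whereas the pipeline of [1] uses average linkage. Pruning does not repair the known instability of that method [5]. The average linkage trees of $\{0,\frac13,1\}$ and $\{0,\eta,\frac13,1\}$ have top heights $\frac56$ and $\frac89-\frac\eta3$ for small $\eta>0$. By (4) below, their distance is at least $(\frac1{18}-\frac\eta3)\,\mu([0,\frac56))$.

The unboundedness results do carry over to average linkage. Two clusters at average distance at most $t$ contain two points within distance $t$. Hence, at every height, average linkage refines single linkage, and its value of $\Phi$ is at least as large. This value is the distance to the tree with one leaf.

## 4 Methods

### 4.1 M1: Tree-based representation

**Definition 1.** A *merge tree* is a finite rooted metric tree with an infinite ray attached to the root, and a height function $h$ that increases at unit speed towards and along the ray. Vertices of order two are disregarded. A *dendrogram* is a merge tree whose leaves have height zero.

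We write $\sigma_s(y)$ for the ancestor of $y$ at height $h(y)+s$, and $T^{+s}$ for $T$ with all heights increased by $s$. A *subtree* is a nonempty finite union of upward rays.

A *$\delta$-interleaving* [6] is a pair of continuous maps $\alpha:T\to T'$ and $\beta:T'\to T$ that raise heights by $\delta$ and whose two compositions equal $\sigma_{2\delta}$. The infimum of such $\delta$ is $d_I(T,T')$. Continuous maps that change heights by a constant commute with every $\sigma_s$.

At each vertex, join the upward edge to one child edge leading to a lowest descendant leaf. This partitions $T$ into one infinite *branch* and finitely many finite ones. Each finite branch runs from a leaf up to a vertex, which is excluded. We sort their lengths $\ell_i(T)$ and pad the list with zeros.

The subtree $R_sT=\sigma_s(T)$ is the usual trimming of $T$ [10, 11]. It removes the lowest segment of length $s$ from each branch, and so has $1+\#\{i:\ell_i>s\}$ leaves. Hence the $\ell_i$ do not depend on the choices made, and
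$$\ell_i(R_sT)=(\ell_i(T)-s)_+.$$

In $T_C$, two points have the same ancestor at height $t$ when a chain in $C$ with steps at most $t$ joins them. The nonzero $\ell_i(T_C)$ are therefore the edge lengths of a minimum spanning tree (MST) of $C$.

### 4.2 M2: Edit distance and pruning

Following [2], cut both trees at a common height $K$ no lower than any vertex, and regard the cut point as the root. The edits are:

- changing an edge weight, at a cost equal to the change;
- deleting or inserting an edge, at a cost equal to its weight, where a deletion passes the children to the father;
- removing or adding a vertex of order two, at no cost.

The infimal total cost is $d_E$, and it does not depend on $K$ [2]. The cut tree has total length $K+\Lambda(T)$, where
$$\Lambda(T)=\sum_i\ell_i(T)-m(T).$$
Thus $d_E(T,T')\ge|\Lambda(T)-\Lambda(T')|$.

**Definition 2.** The *pruned tree* $P_\varepsilon T$ is the union of the branches of $T$ longer than $\varepsilon$, including the infinite one.

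Equivalently, one repeatedly deletes a shortest leaf edge while its weight is at most $\varepsilon$, removing vertices of order two, as in [3]. Indeed, a shortest leaf edge is a whole branch for a suitable choice of ties. On dendrograms this is the operator of [1], which replaces each cluster formed by height $\varepsilon$ with one leaf.

The tree $P_\varepsilon T$ is $R_\varepsilon T$ with each leaf prolonged downwards by $\varepsilon$. It is therefore determined up to isomorphism by $R_\varepsilon T$, and
$$R_\varepsilon P_\varepsilon T=R_\varepsilon T\subset P_\varepsilon T\subset T,\qquad \int\Lambda(P_\varepsilon T)\,d\mu(\varepsilon)=\Psi(T). \tag{3}$$

One may instead end each dendrogram at its last merge. For top heights $H$ and $H'$, this changes the edit distance by at most $|H-H'|$. Both versions are at least $|H-H'|$: ours by (4) below, and the other because an edit changes the depth of a tree by at most its cost. The two conventions thus agree within a factor two.

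### 4.3 M3: Two monotonicity properties

**Definition 3.** A tree $S$ is a *contraction* of $T$ if it is obtained by splitting edges and decreasing weights, possibly to zero, with the root kept at height $K$. A *folding* $T\to U$ is a continuous height-preserving surjection.

Subtrees of $T$, and $T^{+s}$ for $s\ge0$, are contractions of $T$ when $K$ is large. For a contraction, $d_E(S,T)=\Lambda(T)-\Lambda(S)$. Every edit is a contraction or the inverse of one.

**Proposition 4.** *If $S$ is a contraction of $T$, then $P_\varepsilon S$ is a contraction of $P_\varepsilon T$. Hence $\ell_i(S)\le\ell_i(T)$ for all $i$, and*
$$d_P^\mu(S,T)=\Psi(T)-\Psi(S).$$
*Moreover, any two merge trees satisfy*
$$d_E(T,T')\ge\sum_i|\ell_i(T)-\ell_i(T')|,\qquad d_P^\mu(T,T')\ge\sum_i|\phi(\ell_i(T))-\phi(\ell_i(T'))|. \tag{4}$$

**Proposition 5.** *If there is a folding $T\to U$, then $\Phi(U)\le\Phi(T)$ and*
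$$d_P^\mu(T,U)\le3\big(\Phi(T)-\Phi(U)\big).$$

We prove Proposition 3 by factoring an interleaving map through its image, an idea used for persistence modules by Bauer and Lesnick [12]. The decomposition into elementary folds below is that of Stallings [13].

## APPENDIX

## A Proofs of the monotonicity properties

*Proof of Proposition 4.* Let $\pi:T\to S$ be the contraction map. It preserves ancestry and does not increase lengths. The leaves $x_0,\dots,x_k$ of $P_\varepsilon S$ are leaves of $S$, so we can choose leaves $\tilde x_j$ of $T$ with $\pi(\tilde x_j)=x_j$. Let $T_0$ be the union of their upward rays. Then $\pi$ contracts $T_0$ onto $P_\varepsilon S$.

Any two of the $x_j$ lie more than $\varepsilon$ below their lowest common ancestor, so the same holds for the $\tilde x_j$. The points $y_j=\sigma_\varepsilon(\tilde x_j)$ are therefore pairwise incomparable. They belong to $R_\varepsilon T=R_\varepsilon P_\varepsilon T$, so each has a descending path of length $\varepsilon$ in $P_\varepsilon T$. Replacing the segments $[\tilde x_j,y_j]$ by these paths gives a subtree of $P_\varepsilon T$ isomorphic to $T_0$. This proves the first assertion.

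Counting leaves for each $\varepsilon$ gives $\ell_i(S)\le\ell_i(T)$. Integrating $d_E(P_\varepsilon S,P_\varepsilon T)=\Lambda(P_\varepsilon T)-\Lambda(P_\varepsilon S)$ gives the formula for $d_P^\mu$.

Since also $m(S)\ge m(T)$, the cost of a contraction is
$$\Lambda(T)-\Lambda(S)=\sum_i|\ell_i(T)-\ell_i(S)|+|m(T)-m(S)|. \tag{5}$$
Summing along an edit path proves the first inequality in (4). For the second, apply the first to the pruned trees, whose branch lengths are $\ell_i\mathbf 1_{\{\ell_i>\varepsilon\}}$, and integrate. ∎

*Proof of Proposition 5.* Let $q:T\to U$ be the folding. We first show that
$$d_E(T,U)\le3\big(\Lambda(T)-\Lambda(U)\big). \tag{6}$$
Subdivide both trees at the heights of all vertices of either tree, so that $q$ maps edges onto edges. Suppose that two distinct points have the same image. Since $q$ commutes with upward shifts, the two edges leading to them from their lowest common ancestor have the same image. They therefore have the same weight $w$.

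Identify these two edges. This lowers $\Lambda$ by $w$, and $q$ factors through the new tree. The identification costs at most $3w$: delete both edges, then insert one edge of weight $w$ above their former children. Each such step removes an edge, so after finitely many steps the map is an isomorphism. This proves (6).

Now fix $\varepsilon$ and put $W=q(P_\varepsilon T)$. By (3),
$$R_\varepsilon W=q(R_\varepsilon P_\varepsilon T)=q(R_\varepsilon T)=R_\varepsilon U.$$
Hence $P_\varepsilon U$ is isomorphic to the subtree $P_\varepsilon W$ of $W$. Applying (6) to the folding $P_\varepsilon T\to W$ gives
$$\begin{aligned}d_E(P_\varepsilon T,P_\varepsilon U)&\le3\big[\Lambda(P_\varepsilon T)-\Lambda(W)\big]+\big[\Lambda(W)-\Lambda(P_\varepsilon U)\big]\\&\le3\big[\Lambda(P_\varepsilon T)-\Lambda(P_\varepsilon U)\big].\end{aligned}$$
Integrate and use $m(U)=m(T)$. The resulting bound is nonnegative, so $\Phi(U)\le\Phi(T)$. ∎

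## B Continuity Proposition for merge trees

*Proof of Proposition 3.* The lower bound in (1) follows from (3) and $d_E(T,T')\ge|\Lambda(T)-\Lambda(T')|$.

Let $(\alpha,\beta)$ be a $\delta$-interleaving, and let $U=\alpha(T)$, a subtree of $T'$. Then $\alpha$ folds $T^{+\delta}$ onto $U$, and $\beta$ folds $U^{+\delta}$ onto $\beta\alpha(T)=R_{2\delta}T$. By Proposition 5, the quantity $\theta=\Phi(T)-\Phi(U)$ satisfies
$$0\le\theta\le\Phi(T)-\Phi(R_{2\delta}T)=\Delta_T(2\delta).$$
Also $m(U)=m(T)+\delta$, so $\Psi(U)=\Psi(T)-\theta-|\mu|\delta$. Propositions 4 and 5 now give
$$\begin{aligned}d_P^\mu(T,T')&\le d_P^\mu(T,T^{+\delta})+d_P^\mu(T^{+\delta},U)+d_P^\mu(U,T')\\&\le|\mu|\delta+3\theta+\Psi(T')-\Psi(U)\\&=\Psi(T')-\Psi(T)+4\theta+2|\mu|\delta.\end{aligned}$$
This proves (1). Averaging it with the same bound for the reversed pair proves (2).

For optimality, let $T'$ be $R_{2\delta}T$ with all heights lowered by $\delta$. The map $\sigma_{2\delta}$ and the inclusion form a $\delta$-interleaving, and
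$$\Psi(T)-\Psi(T')=\Delta_T(2\delta)+|\mu|\delta.$$
The last assertion follows from the lower bound in (1). ∎

*Proof of Corollary 3.* We use the inequality $d_I\le d_E$ from [2], and recall why it holds. A contraction $\pi$ of cost $c$ raises heights by at most $c$. Send $x$ to the ancestor of $\pi(x)$ at height $h(x)+c$, and send $y$ to the ancestor at height $h(y)+c$ of the top of $\pi^{-1}(y)$. These maps form a $c$-interleaving, and we sum along an edit path.

1. By (3), precomposing a $\delta$-interleaving of the pruned trees with $\sigma_\varepsilon$ gives a $(\delta+\varepsilon)$-interleaving of the original trees. Hence $d_E(P_\varepsilon T,P_\varepsilon T')\ge d_I(T,T')-\varepsilon$. Integrate over $\varepsilon<d_I(T,T')/2$.

2. We have $|m(T_n)-m(T)|\le d_I(T_n,T)$. Necessity follows from part 1 and the lower bound in (1). Sufficiency follows from the upper bound in (1), since left-continuity of $\phi$ gives $\Delta_T(s)\to0$ as $s\to0$.

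3. Suppose $\phi$ is $L$-Lipschitz. Then $|\mu|=\lim_{t\to\infty}\phi(t)/t\le L$. By Proposition 4 and (5), the inequality $d_P^\mu\le L\,d_E$ holds for contractions, hence along edit paths. Conversely, shorten the finite branch of a two-leaf tree from $t$ to $s$. This gives $d_E=t-s$ and $d_P^\mu=\phi(t)-\phi(s)$. ∎

## C Proofs for Euclidean point clouds

### C.1 A packing inequality

If $C\subset\mathbb R^p$ is finite with diameter at most $1$, then
$$\sum_i\ell_i(T_C)^p\le2^p-1. \tag{7}$$
Boundedness of this MST sum is classical [16]. We include a proof for the constant.

Let $f=\operatorname{dist}(\cdot,C)$. Map $x\in\mathbb R^p$ to the ancestor, at height $2f(x)$, of a point of $C$ nearest to $x$. Any two nearest points are within $2f(x)$ of each other, so this defines a continuous map $\pi:\mathbb R^p\to T_C$.

Consider a branch of length $\ell$ starting at $z\in C$. The image of each half-line from $z$ runs from the leaf $z$ to infinity, and so covers the branch. Since $2f$ is $2$-Lipschitz, the half-line spends length at least $\ell/2$ in the preimage of the branch. In polar coordinates about $z$ the radial weight is nondecreasing. The preimage therefore has volume at least $v_p(\ell/2)^p$, where $v_p$ is the volume of the unit ball.

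The same argument applies to the part of the infinite branch below height $1$. All these preimages are disjoint and lie in $\{f<1/2\}$. This set has diameter at most $2$, so its volume is at most $v_p$ by the isodiametric inequality. This proves (7).

### C.2 Proof of Proposition 1

*Upper bound.* If $d_{GH}(C,C')\le\delta$, there is a correspondence of distortion at most $2\delta$. It sends chains with steps at most $t$ to chains with steps at most $t+2\delta$, in both directions. Map the ancestor of $x$ at height $t$ to the ancestor of a corresponding point at height $t+2\delta$. This is well defined and gives a $2\delta$-interleaving, as in the stability argument of [5].

The function $\Omega$ is nondecreasing, and it is subadditive, as one sees by splitting the difference in its numerator. By (7),
$$\Delta_{T_C}(4\delta)\le(2^p-1)\,\Omega(4\delta)\le4(2^p-1)\,\Omega(\delta),$$
and likewise for $C'$. Also $|\mu|\delta\le\phi(1)-\phi(1-\delta)\le\Omega(\delta)$. Hence (2) gives
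$$d_P^\mu(T_C,T_{C'})\le\big(16(2^p-1)+4\big)\,\Omega(\delta)\le2^{p+4}\,\Omega(\delta).$$

*Lower bound.* Fix $0<t\le1$ and a closed ball $B$ of diameter $1$. Start from one boundary point of $B$. While some point of $B$ is at distance at least $t$ from the current set, add a point of $B$ at distance exactly $t$ from it. Such a point exists by connectedness. Link each new point to a nearest earlier point.

The process ends with a $t$-separated set $C$ of $k\ge2$ points. The balls of radius $t$ about them cover $B$, so $k\ge(2t)^{-p}$. The links form a spanning tree with all edges of length $t$. Thus $T_C$ has $k-1\ge2^{-p-1}t^{-p}$ finite branches, each of length $t$.

Let $0<\eta<t$. On each link, add points that divide an initial segment of length $\min(\delta,t)$ into pieces of length at most $\eta$. The resulting set $C'\subset B$ is within Hausdorff distance $\delta$ of $C$. All finite branches of $T_{C'}$ have length at most $\max(\eta,t-\delta)$. By (4),
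$$d_P^\mu(T_C,T_{C'})\ge2^{-p-1}t^{-p}\big[\phi(t)-\phi(\max(\eta,t-\delta))\big].$$
Let $\eta\to0$, using $\phi(\eta)\le|\mu|\eta$, and take the supremum over $t$. ∎

### C.3 Proofs of Corollaries 1 and 2

For $0\le s<t$ we have
$$\phi(t)-\phi(s)=(t-s)\,\mu([0,t))+s\,\mu([s,t)). \tag{8}$$

*Proof of Corollary 1.* By Proposition 1, it suffices to study $\Omega$.

1. By subadditivity, $\Omega$ is finite if and only if $\Omega(1)=\sup_{t\le1}t^{1-p}\mu([0,t))$ is finite.

2. Since $\Omega(\delta)\ge\sup_{t\le\delta}t^{1-p}\mu([0,t))$, the little-$o$ condition is necessary. It also excludes an atom at zero. An atom at $s>0$ gives $\Omega(\delta)\ge s\,\mu(\{s\})$ by (8). Conversely, the little-$o$ condition controls small $t$ uniformly in $\delta$. Without atoms, $\phi$ is uniformly continuous on $[0,1]$, which controls the remaining $t$.

3. If $\Omega(\delta)\le M\delta$, then (8) gives $\mu([s,t))\le Mt^p(t-s)/s$ for $0<s<t\le1$. Hence $\mu$ has density at most $Mt^{p-1}$ on $(0,1)$, and part 2 excludes an atom at zero. Conversely, such a density gives $\phi'(t)\le2Mt^p$ almost everywhere, so $\Omega(\delta)\le2M\delta$. ∎

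*Proof of Corollary 2.* On $(0,1]$ we have $\mu([0,t))\asymp t^a$ and $\phi'(t)\le Ct^a$. With (8), this gives
$$\phi(t)-\phi((t-\delta)_+)\asymp t^a\min(t,\delta).$$
The column for $\omega_\mu$ follows by maximizing $t^{a-p}\min(t,\delta)$.

For clouds with at most $n$ points, (7) and Hölder's inequality give
$$\Delta_{T_C}(4\delta)\le C\delta\sum_i\ell_i^a\le C'\delta\,n^{(1-a/p)_+}.$$
The upper bound on $L_n$ follows from (2).

For the lower bound, put $k=\lfloor n/2\rfloor$ and $t=\frac12k^{-1/p}$. Let $C$ consist of the first $k$ points constructed in C.2, and obtain $C'$ by adding the midpoints of their links. Then $d_{GH}(C,C')\le t/2$, while (4) gives
$$d_P^\mu(T_C,T_{C'})\ge(k-1)\big[\phi(t)-\phi(t/2)\big]\ge c\,k\,t^{a+1}.$$
Thus $L_n\ge c'n^{1-a/p}$. Finally, $L_n$ is nondecreasing and $L_4>0$, which settles the case $a\ge p$. ∎

## D Proof for Gaussian clouds

Put $\tau=a+1$. Then $\phi(t)\le Ct^\tau$ for all $t$, and $\phi(t)\ge ct^\tau$ for small $t$. These bounds survive rescaling, so we take standard Gaussian points. Since $T_1$ is a subtree of $T_n$, Proposition 4 gives
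$$d_P^\mu(T_n,T_1)=\Phi(T_n)=\sum_{e\in\mathrm{MST}}\phi(|e|).$$

Let $\lambda(x)=n(2\pi)^{-p/2}e^{-|x|^2/2}$, and define $r>0$ by $n(2\pi)^{-p/2}e^{-r^2/2}=r^p$. Then $r\sim\sqrt{2\log n}$ and $\lambda(x)=r^pe^{(r^2-|x|^2)/2}$. We show that $\mathbb E\,\Phi(T_n)$ has the order of
$$I_n=\int_{|x|\le r}\lambda(x)^{1-\tau/p}\,dx.$$

*Size of $I_n$.* If $\tau<p$, then $I_n\asymp n^{1-\tau/p}$. If $\tau=p$, then $I_n\asymp r^p$. For every $\tau$, the shell $r-1/r\le|x|\le r$ has volume of order $r^{p-2}$, and $\lambda\asymp r^p$ on it. Hence
$$I_n\ge c\,r^{2p-2-\tau}. \tag{9}$$
If $\tau>p$, put $\kappa=\tau/p-1$. Using $p\ge2$,
$$I_n\le Cr^{p-\tau}\,r^{p-2}\int_0^r s\,e^{-\kappa(r^2-s^2)/2}\,ds\le C'r^{2p-2-\tau}.$$
These are the three orders in Proposition 2.

*Lower bound.* For $|x|\le r$, put $s=\lambda(x)^{-1/p}\le1/r$. On $B(x,s)$, the Gaussian density is at most $e$ times its value at $x$, so this ball has probability at most $e\,v_p/n$. For large $n$, the chance that it contains none of the other $n-1$ points is therefore bounded below.

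The nearest neighbour distance of each sample point is the length of an MST edge at that point, and each edge is counted at most twice. Thus
$$2\,\mathbb E\,\Phi(T_n)\ge c\int_{|x|\le r}\lambda(x)\,\phi\big(\lambda(x)^{-1/p}\big)\,dx\ge c'I_n.$$

*Upper bound.* An MST minimizes $\sum\phi(|e|)$ over spanning trees, because $\phi$ is nondecreasing. We compare it with the tree that links each point, except the innermost, to its nearest point of smaller norm, as in the radial spanning tree of [17].

Let $D(x)$ be the distance from $x$ to the nearest of $n-1$ independent sample points among those in $B(0,|x|)$. Set $D(x)=2|x|$ if there is none. Then
$$\mathbb E\,\Phi(T_n)\le C\int\lambda(x)\,\mathbb E\,D(x)^\tau\,dx.$$
For $0<s<2|x|$, the set $B(x,s)\cap B(0,|x|)$ contains a ball of radius $s/2$, on which the density is at least its value at $x$. Since $D(x)\le2|x|$, for all $s>0$ we obtain
$$\mathbb P(D(x)>s)\le e^{-c\lambda(x)s^p}.$$
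Therefore $\mathbb E\,D(x)^\tau\le C\lambda(x)^{-\tau/p}$, and the region $|x|\le r$ contributes at most $CI_n$.

For $|x|=r+u$ with $u>0$, put $x_0=rx/|x|$. Then $D(x)\le2u+D(x_0)$, whether or not $B(0,r)$ contains a sample point. Hence $\mathbb E\,D(x)^\tau\le C(u^\tau+r^{-\tau})$. The exterior region contributes at most
$$C\int_0^\infty(r+u)^{p-1}\,r^pe^{-ru}\,(u^\tau+r^{-\tau})\,du\le C'r^{2p-2-\tau}.$$
By (9), this is at most a constant times $I_n$, which proves Proposition 2. ∎
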